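\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\Wass}{\mathcal W}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TAP}{\operatorname{TAP}}
\newcommand{\KL}{D_{KL}}

\title{Training without sampling: the thermodynamic limit of Langevin learning in binary-Gaussian restricted Boltzmann machines at every learning temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a restricted Boltzmann machine with $N$ binary visible units and $K\sim\alpha N$ Gaussian hidden units. It is trained from Gaussian weights by Langevin dynamics on the exact log-likelihood, with weight decay of order $N$. On bounded intervals of rescaled time, and for datasets whose correlation matrices converge, we prove that training converges to a deterministic gradient flow built from a generalized TAP free energy. This holds for every $\alpha$, regularization strength and learning temperature, with no assumption of replica symmetry. As a consequence, for an arbitrary dataset, the weights at any fixed rescaled time can be produced within any fixed Frobenius distance in $O(N^2)$ operations, without ever sampling from the machine. For $\alpha>1$ the same holds for a draw from the posterior distribution of the weights. The constant in $O(N^2)$ depends on the accuracy, the time and the hyperparameters, and we do not bound it.
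\end{abstract}

\tableofcontents

\section{Introduction and related work}

The learning rule of a Boltzmann machine compares the correlations of the data with those of the model \cite{AHS}. The latter are equilibrium averages of a disordered spin system, and even restricted Boltzmann machines (RBMs) are hard to evaluate or simulate in the worst case \cite{LS}. In practice these averages are replaced by short Markov chains \cite{Hinton,Tieleman} or by the Thouless--Anderson--Palmer (TAP) approximation \cite{TAP,GTK}. The same obstacle limits the theory. Learning trajectories have been described under a statistical ansatz on the weights \cite{DFF}, for few hidden units \cite{BBDS}, and for spherical spins \cite{TCMF}. The closest rigorous result known to us is that of Xu, Krzakala and Zdeborov\'a \cite{XKZ}. They solve gradient descent for a bounded number of hidden units, where the partition function reduces to a finite-dimensional integral.

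Fachechi, Agliari, Aquaro, Coolen and Mulder \cite{FAACM} introduced a setting where no such reduction is available. The hidden layer is Gaussian and extensive, and the weights follow a Langevin equation whose noise keeps the weight matrix at full rank. They assume that training has reached equilibrium and that the data contain one pattern, and they solve the model under the replica-symmetric (RS) ansatz. They also find a region of hyperparameters where this solution disappears and the trained machine ages like a spin glass. They leave the dynamics and richer datasets open. Their finding raises a basic question: what does likelihood training do, and can it be carried out at all, when its own noise may turn the model into a glass?

\par\medskip
In this paper we answer this question for the exact-gradient dynamics of \cite{FAACM}, at all values of the hyperparameters. Theorem~\ref{thm:flow} identifies the thermodynamic limit of training on bounded time intervals, for datasets with converging correlations. The learned part of the weights follows a deterministic gradient flow, in which all glassy effects are carried by one static function. Theorem~\ref{thm:algo} shows that, for any dataset, the weights at a fixed time can be reproduced to any fixed accuracy with a bounded number of matrix--vector products. Theorem~\ref{thm:post} extends this to the posterior distribution when the ratio of hidden to visible units exceeds one.

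The mechanism is convexity. The log-partition function is convex in the weights, so to follow its gradient flow one needs only an approximate supporting hyperplane, whose slope may be far from the true gradient. We prove that such a hyperplane is always provided by a single magnetization vector that message passing can reach.

Several ingredients have precedents. Generalized TAP free energies were introduced for mixed $p$-spin models by Subag \cite{Subag} and by Chen, Panchenko and Subag \cite{CPS}. In those models Sellke \cite{Sellke} reaches the root of the ultrametric tree by message passing. Our upper bound is a variant of the iterative covering argument of Belius \cite{Belius}, and our lower bound uses a form of disorder chaos in the spirit of Chatterjee \cite{Chatterjee}. The Gaussian conditioning and the form of the limiting operators come from the theory of message passing \cite{Bolthausen,BM,Yang}. The only deep result that we use without proof is the convergence of the free energy of non-convex vector spin glasses, in the form given by Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}; see \cite{Hopfield} for the Hopfield model. We also borrow their use of symmetry at fixed magnetization. These spin-glass results concern couplings drawn once and for all, whereas here the couplings are driven by their own Gibbs measure.

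Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:limit} states the limit theorem, which is proved in Sec.~\ref{sec:proof}. Sec.~\ref{sec:algo} derives the algorithms and Sec.~\ref{sec:outro} discusses what remains open. The proofs of the auxiliary statements are in the appendices.

\section{Restricted Boltzmann Machines and their training}\label{sec:model}

We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm. For an orthogonal projection, $P^\perp=I-P$. The letters $L$ and $\gamma$ denote positive constants independent of $N$, which may change from line to line. ``W.h.p.'' means with probability tending to one as $N\to\infty$, and $o(1)$ is understood in probability.

The machine has visible units $\sigma\in\{-1,1\}^N$, standard Gaussian hidden units $s\in\R^K$ with $K/N\to\alpha\in(0,\infty)$, and energy $-\sigma^TWs$. Integrating out $s$ gives
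\[
P_W(\sigma)=\frac{e^{|W^T\sigma|^2/2}}{Z_W},\qquad f_N(W)=\frac1N\log Z_W .
\]
The function $f_N$ is convex, and
\begin{equation}\label{eq:lip}
|f_N(W)-f_N(W')|\le\max(\|W\|,\|W'\|)\,\|W-W'\| .
\end{equation}
For a dataset $\bar\sigma^1,\dots,\bar\sigma^M\in\{-1,1\}^N$, the correlation matrices of the data and of the model are
\[
C_N=\frac1{NM}\sum_{A=1}^M\bar\sigma^A(\bar\sigma^A)^T,\qquad C_W=\frac1N\sum_\sigma P_W(\sigma)\,\sigma\sigma^T .
\]
Both are positive semidefinite with unit trace, and $\nabla f_N(W)=C_WW$. The negative log-likelihood per site is $\cL_N(W)=f_N(W)-\frac12\Tr(C_NWW^T)\ge0$.

Following \cite{FAACM}, training is the Langevin dynamics at \emph{learning temperature} $T_2>0$ for the objective $N\cL_N(W)+\frac N{2\beta}\|W\|_F^2$. Here $\beta>0$ is the inverse regularization strength, called $\beta_\epsilon$ there. Put $b=\beta T_2$ and measure time in units of the weight-decay time $\beta/N$. The dynamics becomes
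\begin{equation}\label{eq:sde}
dW_t=\big[-W_t+\beta(C_N-C_{W_t})W_t\big]dt+\sqrt{2b/N}\,dB_t ,
\end{equation}
where $B$ is a matrix of independent Brownian motions. Its stationary law is the posterior
\[
\Pi(dW)\propto\exp\Big(-\frac N{T_2}\cL_N(W)-\frac N{2b}\|W\|_F^2\Big)dW .
\]
We start from independent entries of law $\mathcal N(0,v_0/N)$, with $v_0\ge0$.

The weights split into noise and a learned part:
\[
W_t=X_t+\Delta^N_t,\qquad X_t=e^{-t}W_0+\sqrt{2b/N}\int_0^te^{s-t}dB_s .
\]
The learned part starts from zero and solves
\begin{equation}\label{eq:flowN}
\dot\Delta^N_t=-\Delta^N_t+\beta C_N(X_t+\Delta^N_t)-\beta\nabla f_N(X_t+\Delta^N_t).
\end{equation}
Expanding $B$ in an orthonormal basis of $L^2(\R_+)$, we write
\[
X_t=G(e(t)),\qquad G(e)=\sum_{l\ge1}e_lG_l .
\]
The $G_l$ are independent $N\times K$ matrices with independent $\mathcal N(0,1/N)$ entries. The curve $e(t)\in\ell^2$ is deterministic and continuous, with $|e(t)|^2=v(t):=b+(v_0-b)e^{-2t}$. The off-diagonal part of $X_tX_t^T$ has Frobenius norm of order $\sqrt N$. This is the scale at which the error bound for naive mean-field theory becomes extensive \cite{JKR}.

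Finally, let $x_i=(i-1)/N$, and let $c_N$ be the function on $[0,1)^2$ equal to $N(C_N)_{ii'}$ on $[x_i,x_{i+1})\times[x_{i'},x_{i'+1})$. For the limit theorem, but not for the algorithms, we assume
\begin{equation}\label{eq:data}
c_N\to c\quad\text{in }L^2([0,1)^2).
\end{equation}
The data of \cite{FAACM} are independent noisy copies of one pattern, with quality $r$. After flipping signs so that the pattern is $(1,\dots,1)$, they satisfy \eqref{eq:data} in probability with $c\equiv r^2$, provided that $M\to\infty$.

\section{The training flow in the thermodynamic limit}\label{sec:limit}

\subsection{The TAP correction}

Let $\pi$ be a partition of the visible sites into cells, and let $P$ be the projection that averages a vector over each cell. A \emph{slice} is a non-empty set $\Sigma(\pi,m)=\{\sigma:P\sigma=m\}$. We write $\mu_m=\frac1N\sum_i\delta_{m_i}$. The free energy of the fluctuations within a slice is
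\[
S(X;\pi,m)=\frac1N\log\sum_{\sigma\in\Sigma(\pi,m)}e^{|X^T(\sigma-m)|^2/2}.
\]

\begin{proposition}\label{prop:theta}
There is a continuous function $\Theta(v,\mu)$ of $v\ge0$ and of the probability measure $\mu$ on $[-1,1]$, depending only on $\alpha$, with the following property. Let $X$ have independent $\mathcal N(0,v/N)$ entries. For all $n\ge1$ and $\varepsilon>0$ there is $\gamma>0$ such that, for large $N$ and every slice with at most $n$ cells,
\[
\PP\big(|S(X;\pi,m)-\Theta(v,\mu_m)|>\varepsilon\big)\le e^{-\gamma N}.
\]
\end{proposition}

The proof is in App.~\ref{app:theta}. To compare with \cite{FAACM}, let $q=\int y^2d\mu(y)$ and let $\mathsf h(y)$ be the entropy of a spin with mean $y$. Jensen's inequality gives
\[
\Theta(v,\mu)\le\int\mathsf h\,d\mu-\frac\alpha2\log\big(1-v(1-q)\big)\qquad\text{if }v(1-q)<1 .
\]
The right-hand side is the classical TAP correction. At $v=b$, the condition for it to be finite is the first of the two conditions for the RS solution of \cite{FAACM} to exist. The function $\Theta$ is finite everywhere.

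\subsection{The order parameters}\label{sec:space}

In the limit, a visible site is described by its position and by countably many Gaussian cavity fields. Let $\Omega$ be the product probability space with one coordinate $x$ uniform on $[0,1)$ and standard Gaussian coordinates $g_{lkj}$, for $l,k,j\ge1$. Put $\cV=L^2(\Omega)$. Let $\cH$ be a Hilbert space with orthonormal basis $(h_{kj})_{k,j\ge1}$.

We define finite partitions $\mathcal P_d$ of $\Omega$, with $n_d$ cells, starting from the trivial partition $\mathcal P_1$. Put $\lambda_d=2^{dn_d}$. Let $[y]_d$ be the number $y$ clipped to $[-\lambda_d,\lambda_d]$ and rounded down to a multiple of $1/\lambda_d$. Then $\mathcal P_{d+1}$ is generated by $[x]_d$ and by the $[g_{lkj}]_d$ with $l,k\le d$ and $j\le n_d$. These partitions are nested and generate the $\sigma$-field of $\Omega$.

Let $\cV_d$ be the space of functions constant on the cells of $\mathcal P_d$, and $\mathbf P_d$ the projection onto it. Fix an orthonormal basis $\phi_1=1,\phi_2,\dots$ of $\cV$ whose first $n_d$ elements span $\cV_d$. Let $\cH_d$ be the span of the $h_{kj}$ with $k\le d$ and $j\le n_d$. The noise matrices are replaced by operators from $\cH$ to $\cV$:
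\begin{equation}\label{eq:G}
\mathbf G_lh_{kj}=g_{lkj}+\sqrt\alpha\,\delta_{lk}\phi_j,\qquad \mathbf G(e)=\sum_le_l\mathbf G_l,\qquad \mathbf X_t=\mathbf G(e(t)).
\end{equation}
Then $\|\mathbf G(e)\|\le(1+\sqrt\alpha)|e|$. For $l\le d$ we have $\mathbf G_l^*\cV_d\subset\cH_d$, because functions in $\cV_d$ are independent of $g_{lkj}$ when $h_{kj}\notin\cH_d$. We identify $\cV\otimes\cH$ with the Hilbert--Schmidt operators from $\cH$ to $\cV$. The data act on $\cV$ through the integral operator $\mathbf C$ with kernel $c(x,x')$, and $\|\mathbf C\|_F\le1$.

\paragraph{Realization at finite size.} We attach to each site $i$ a label $\omega_i=(x_i,(g^N_{lkj}(i)))$, and write $\psi(\omega)$ for the vector $(\psi(\omega_i))_{i\le N}$. The labels are built in stages. Stage $d=1,2,\dots$ consists of three steps.
\begin{enumerate}
\item Orthonormalize $\phi_1(\omega),\dots,\phi_{n_d}(\omega)$, which involve only earlier stages, by the Gram--Schmidt procedure. Call the result $u_1,\dots,u_{n_d}$, completing the family arbitrarily in case of linear dependence. Let $P_d$ project onto its span.
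\item For each new pair $k\le d$, $j\le n_d$ in turn, compute $G_k^Tu_j$. Let $w_{kj}$ be its normalized component orthogonal to all earlier $w$'s. Let $Q_d$ project onto the span of all $w$'s built so far.
\item For each new triple $l,k\le d$, $j\le n_d$, set $g^N_{lkj}=\sqrt N\,P_d^\perp G_lw_{kj}+P_dz_{lkj}$, where $z_{lkj}$ is a fresh standard Gaussian vector.
\end{enumerate}
A fixed number of stages costs $O(N^2)$ operations. The rule $\iota_N(\phi_j\otimes h_{kj'})=u_jw_{kj'}^T$ defines a linear isometry from $\cV_d\otimes\cH_d$ into $\R^{N\times K}$, consistently in $d$.

\begin{lemma}\label{lem:labels}
Fix $d$, and let $l,k\le d$ and $j\le n_d$.
\begin{enumerate}
\item[(i)] The entries of the vectors $g^N_{lkj}$ are independent standard Gaussians. Hence the fraction of labels in each cell of $\mathcal P_d$ converges to the probability of that cell, and $u_j=\phi_j(\omega)/\sqrt N+o(1)$.
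\item[(ii)] $P_d^\perp G_lw_{kj}=P_d^\perp g^N_{lkj}/\sqrt N$, and $P_dG_l=P_dG_lQ_d=\iota_N(\mathbf P_d\mathbf G_l)+o(1)$ in Frobenius norm.
\item[(iii)] Given the first $d$ stages, $(P_d^\perp G_lQ_d^\perp)_{l\le d}$ has the law of $(P_d^\perp\tilde G_lQ_d^\perp)_{l\le d}$, where the $\tilde G_l$ are independent copies of the $G_l$.
\end{enumerate}
\end{lemma}

The proof is in App.~\ref{app:labels}.

\subsection{The limit theorem}

Let $\cM=\{m\in\cV:-1\le m\le1\}$ be the set of magnetization profiles. For $\Delta\in\cV\otimes\cH$ define
\begin{equation}\label{eq:F}
\TAP(e,\Delta;m)=\frac12\big|(\mathbf G(e)+\Delta)^*m\big|^2+\Theta\big(|e|^2,\operatorname{law}(m)\big),\qquad F(e,\Delta)=\sup_{m\in\cM}\TAP(e,\Delta;m),
\end{equation}
and $F_t=F(e(t),\cdot)$. Both functions in \eqref{eq:F} are convex in $\Delta$, and uniformly continuous on bounded sets in all their arguments. We write $\partial F_t$ for the subdifferential.

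\begin{theorem}\label{thm:flow}
Let $\alpha,\beta,T_2>0$ and $v_0\ge0$ be arbitrary, and assume \eqref{eq:data}. The problem
\begin{equation}\label{eq:flow}
\dot\Delta_t\in-\Delta_t+\beta\,\mathbf C(\mathbf X_t+\Delta_t)-\beta\,\partial F_t(\Delta_t)\quad\text{for a.e. }t,\qquad \Delta_0=0,
\end{equation}
has a unique locally Lipschitz solution in $\cV\otimes\cH$. It describes the training dynamics \eqref{eq:sde} as follows.
\begin{enumerate}
\item[(a)] \emph{Weights.} Let $\Delta_t^{[d]}$ be the projection of $\Delta_t$ onto $\cV_d\otimes\cH_d$. For all $t_*,\varepsilon>0$ and every sufficiently large fixed $d$, w.h.p.
\[
\sup_{t\le t_*}\big\|W_t-X_t-\iota_N\Delta_t^{[d]}\big\|_F\le\varepsilon .
\]
\item[(b)] \emph{Learning curve.} For every $t$, in probability, $f_N(W_t)\to F_t(\Delta_t)$ and
\[
\cL_N(W_t)\to F_t(\Delta_t)-\frac{\alpha v(t)}2-\frac12\big\langle\mathbf C(2\mathbf X_t+\Delta_t),\Delta_t\big\rangle .
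\]
\item[(c)] \emph{Generated samples.} Fix $t$, $d$ and $\varepsilon>0$. W.h.p., for all $\sigma$ outside a set of $P_{W_t}$-probability at most $e^{-\varepsilon N/3}$, there is $m\in\cM$ with $\TAP(e(t),\Delta_t;m)\ge F_t(\Delta_t)-\varepsilon$ and
\[
\big|u_j\cdot\sigma/\sqrt N-\langle\phi_j,m\rangle\big|\le\varepsilon\qquad\text{for all }j\le n_d .
\]
\end{enumerate}
\end{theorem}

For the dataset of \cite{FAACM}, the case $j=1$ of (c) concerns the overlap of a generated sample with the pattern. The subdifferential allows for times at which several phases coexist.

\section{Derivation of the flow}\label{sec:proof}

\subsection{Two bounds on the free energy}

The first bound says that every magnetization vector gives a quadratic minorant of $f_N$. It is uniform over perturbations of the noise, so the perturbation may depend on the noise in any way.

\begin{proposition}\label{prop:lower}
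Let $X$ have independent $\mathcal N(0,v/N)$ entries, and let $R,\varepsilon>0$. W.h.p., for all $m\in[-1,1]^N$ and all $D$ with $\|D\|_F\le R$,
\begin{equation}\label{eq:lower}
f_N(X+D)\ge\frac1{2N}|(X+D)^Tm|^2+\Theta(v,\mu_m)-\varepsilon .
\end{equation}
\end{proposition}

The proof is in App.~\ref{app:lower}. The second bound says that one of these minorants is almost tight, with $m$ a function of the labels.

\begin{proposition}\label{prop:upper}
Let $e$ be supported on $\{1,\dots,d_0\}$, let $\Delta\in\cV_{d_0}\otimes\cH_{d_0}$ and $\varepsilon>0$, and put $W=G(e)+\iota_N\Delta$. W.h.p., one can assign to each $\sigma$ a profile $m^\sigma\in\cM$ such that $|u_j\cdot\sigma/\sqrt N-\langle\phi_j,m^\sigma\rangle|\le\varepsilon$ for $j\le n_{d_0}$, and
\begin{equation}\label{eq:upper}
\sum_\sigma\exp\Big(\frac12|W^T\sigma|^2-N\TAP(e,\Delta;m^\sigma)\Big)\le e^{\varepsilon N}.
\end{equation}
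In particular, $f_N(W)\le F(e,\Delta)+\varepsilon$ w.h.p.
\end{proposition}

\begin{proof}
Put $X=G(e)$ and $v=|e|^2$, and fix $\theta\in(0,1)$. W.h.p. $\|W\|\le L$, with $L$ independent of $\theta$. For each fixed $d\ge d_0$, w.h.p. every cell of $\mathcal P_d$ contains a label. Then $P_d$ is the averaging projection of the induced partition $\pi_d$ of the sites. By Lemma~\ref{lem:labels}(ii),
\begin{equation}\label{eq:blocks}
P_dW=P_dWQ_d,\qquad WQ_d^\perp=P_d^\perp XQ_d^\perp .
\end{equation}
Moreover, $P_{d+1}^\perp Ww_{kj}=\sum_le_lP_{d+1}^\perp(g^N_{lkj}-[g^N_{lkj}]_d)/\sqrt N$ for $k\le d$ and $j\le n_d$. A standard Gaussian satisfies $\E(g-[g]_d)^2\le L\lambda_d^{-2}$, so
\[
\|P_{d+1}^\perp WQ_d\|_F^2\le Lvd^2n_d\lambda_d^{-2}+o(1).
\]
After enlarging $d_0$, we may thus assume that $\|P_{d+1}^\perp WQ_d\|\le\theta$ w.h.p. for each $d\ge d_0$.

The vectors $(P_{d+1}-P_d)\sigma$ are orthogonal, and their squared norms sum to at most $N$. So for every $\sigma$ there is $d\in[d_0,d_0+\theta^{-2}]$ with $|(P_{d+1}-P_d)\sigma|\le\theta\sqrt N$. Choose such a $d$, and put $m=P_d\sigma$ and $\tau=\sigma-m$. Let $m^\sigma\in\cM\cap\cV_d$ be the function with $m^\sigma(\omega)=m$. Writing $\tau=(P_{d+1}-P_d)\sigma+P_{d+1}^\perp\sigma$ gives $|Q_dW^T\tau|\le L\theta\sqrt N$. By \eqref{eq:blocks},
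\begin{equation}\label{eq:split}
|W^T\sigma|^2=|W^Tm+Q_dW^T\tau|^2+|Q_d^\perp X^T\tau|^2\le|W^Tm|^2+|Q_d^\perp X^T\tau|^2+L\theta N .
\end{equation}

Condition on the first $d$ stages. By Lemma~\ref{lem:labels}(iii), the family of vectors $Q_d^\perp X^T\tau$ has the law of $Q_d^\perp\tilde X^T\tau$ for an independent copy $\tilde X$, and $|Q_d^\perp\tilde X^T\tau|\le|\tilde X^T\tau|$. There are only polynomially many pairs $(d,m)$. By Proposition~\ref{prop:theta}, w.h.p. all of them satisfy
\begin{equation}\label{eq:slicesum}
\sum_{\sigma\in\Sigma(\pi_d,m)}e^{|Q_d^\perp X^T(\sigma-m)|^2/2}\le e^{N(\Theta(v,\mu_m)+\theta)} .
\end{equation}
Finally, Lemma~\ref{lem:labels}(i) and (ii) give, uniformly over $\psi\in\cM\cap\cV_d$ and $j\le n_d$,
\begin{equation}\label{eq:se}
\frac1{2N}|W^T\psi(\omega)|^2+\Theta(v,\mu_{\psi(\omega)})=\TAP(e,\Delta;\psi)+o(1),\qquad \frac{u_j\cdot\psi(\omega)}{\sqrt N}=\langle\phi_j,\psi\rangle+o(1).
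\end{equation}
By \eqref{eq:split}--\eqref{eq:se}, the sum in \eqref{eq:upper} is at most $e^{N(L\theta+o(1))}$. Also $u_j\cdot\sigma=u_j\cdot m$ for $j\le n_{d_0}$. It remains to take $\theta$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flow}}\label{sec:mainproof}

\paragraph{Stability.} Fix $t_*$. The process $e^tX_t$ has independent centered Gaussian increments. L\'evy's maximal inequality and the usual bound on the norm of a Gaussian matrix show that, for each fixed $\delta\in(0,1)$, w.h.p.
\begin{equation}\label{eq:osc}
\sup_{t\le t_*}\|X_t\|\le A,\qquad \sup_{s,t\le t_*,\ |t-s|\le\delta}\|X_t-X_s\|\le L\sqrt\delta .
\end{equation}
We take the constant $A$ larger than $(1+\sqrt\alpha)(1+\sup_t|e(t)|)$.

Equation \eqref{eq:flowN} has the form \eqref{eq:flow}, with $C_N$, $X_t$ and $f_N(X_t+\cdot)$ in place of $\mathbf C$, $\mathbf X_t$ and $F_t$. This paragraph applies to both. A subgradient at $\Delta$ has norm at most $A+\|\Delta\|_F$, so every solution satisfies
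\begin{equation}\label{eq:apriori}
\|\dot\Delta_t\|_F\le\|\Delta_t\|_F+2\beta(A+\|\Delta_t\|_F).
\end{equation}
By Gr\"onwall's lemma it stays, up to time $t_*$, in a ball whose radius $R$ does not depend on $N$ or on the data.

Call a Lipschitz path in this ball, starting at zero, an \emph{$\eta$-solution} if for a.e. $t$ there is $\Gamma_t$ such that
\begin{gather}
\big\|\dot\Delta_t+\Delta_t-\beta\mathbf C(\mathbf X_t+\Delta_t)+\beta\Gamma_t\big\|_F\le\eta,\label{eq:app1}\\
F_t(D)\ge F_t(\Delta_t)+\langle\Gamma_t,D-\Delta_t\rangle-\eta\qquad\text{whenever }\|D\|_F\le2R.\label{eq:app2}
\end{gather}
For two $\eta$-solutions, \eqref{eq:app2} gives $\langle\Gamma_t-\Gamma_t',\Delta_t-\Delta_t'\rangle\ge-2\eta$. Hence
\[
\frac d{dt}\|\Delta_t-\Delta_t'\|_F^2\le2\beta\|\Delta_t-\Delta_t'\|_F^2+(4\beta+8R)\eta ,
\]
and so
\begin{equation}\label{eq:stab}
\sup_{t\le t_*}\|\Delta_t-\Delta_t'\|_F\le L\sqrt\eta .
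\end{equation}
This is the classical monotonicity argument \cite{Brezis}. With $\eta=0$ it proves uniqueness.

\paragraph{A finite-dimensional approximate solution.} Fix $\delta\in(0,1)$ dividing $t_*$, and put $t_a=a\delta$. Choose finitely supported $e^a$ with $|e^a-e(t_a)|\le\delta$. Choose $\hat{\mathbf C}=\mathbf P_{d}\mathbf C\mathbf P_{d}$ with $\|\hat{\mathbf C}-\mathbf C\|_F\le\delta$. Start from $\hat\Delta_0=0$. Given $\hat\Delta_{t_a}$, choose $m^a\in\cM\cap\bigcup_d\cV_d$ with
\[
\TAP(e^a,\hat\Delta_{t_a};m^a)\ge F(e^a,\hat\Delta_{t_a})-\delta .
\]
This is possible because $\mathbf P_dm\in\cM$ and $\mathbf P_dm\to m$ for every $m\in\cM$. For $t\in[t_a,t_{a+1}]$ set
\[
\mathbf W^a=\mathbf G(e^a)+\hat\Delta_{t_a},\qquad \Gamma^a=(m^a\otimes m^a)\mathbf W^a,\qquad
\hat\Delta_t=\hat\Delta_{t_a}+(t-t_a)\big(-\hat\Delta_{t_a}+\beta\hat{\mathbf C}\mathbf W^a-\beta\Gamma^a\big).
\]
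There are finitely many steps, and $\mathbf G_l^*\cV_d\subset\cH_d$ for $l\le d$. So there is $d_0=d_0(\delta)$ such that the path and all $\Gamma^a$ lie in $\cV_{d_0}\otimes\cH_{d_0}$. We enlarge $d_0$ so that $\cV_{d_0}$ contains all $m^a$ and the range of $\hat{\mathbf C}$, and all $e^a$ are supported on $\{1,\dots,d_0\}$. The discrete form of \eqref{eq:apriori} keeps the path in the ball of radius $R$.

The convex function $\TAP(e^a,\cdot\,;m^a)$ has gradient $\Gamma^a$ at $\hat\Delta_{t_a}$. Therefore, for all $D$,
\[
F(e^a,D)\ge F(e^a,\hat\Delta_{t_a})+\langle\Gamma^a,D-\hat\Delta_{t_a}\rangle-\delta .
\]
By uniform continuity, $\hat\Delta$ is an $\eta(\delta)$-solution with $\Gamma_t=\Gamma^a$ on $[t_a,t_{a+1})$. Here and below, $\eta(\delta)$ denotes a deterministic quantity that tends to zero with $\delta$.

By \eqref{eq:stab}, these paths converge uniformly as $\delta\to0$ to a Lipschitz path $\Delta$. Along a subsequence, the bounded functions $t\mapsto\Gamma_t$ converge weakly in $L^2$. We can pass to the limit in the integrated form of \eqref{eq:app1}. We can also do so in \eqref{eq:app2}, integrated over any time interval, for $D$ in a countable dense set. Thus both hold with $\eta=0$ for a.e. $t$. A local subgradient of a convex function is a global one, so $\Delta$ solves \eqref{eq:flow}.

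\paragraph{Transfer to finite size.} We claim that, w.h.p., $\iota_N\hat\Delta$ is an $\eta(\delta)$-solution of \eqref{eq:flowN}, with $\iota_N\Gamma^a$ in the role of $\Gamma_t$. Put $W^a=G(e^a)+\iota_N\hat\Delta_{t_a}$ and $\hat C_N=\sum_{j,j'}\langle\phi_j,\hat{\mathbf C}\phi_{j'}\rangle u_ju_{j'}^T$. The kernel of $\hat{\mathbf C}$ is a step function of $(x,x')$ alone. So Lemma~\ref{lem:labels} and \eqref{eq:data} give
\[
\|C_N-\hat C_N\|_F\le\delta+o(1),\qquad \hat C_NW^a=\iota_N(\hat{\mathbf C}\mathbf W^a)+o(1),\qquad \frac1Nm^a(\omega)m^a(\omega)^TW^a=\iota_N\Gamma^a+o(1).
\]
By \eqref{eq:osc}, w.h.p. $\|X_t-G(e^a)\|\le L\sqrt\delta$ on $[t_a,t_{a+1}]$. Together with the first two relations, this proves \eqref{eq:app1}.

For \eqref{eq:app2} we use the two bounds. W.h.p., for all $a$ and all $\|D\|_F\le2R$,
\begin{equation}\label{eq:key}
\begin{split}
f_N(G(e^a)+D)&\ge\frac1{2N}\big|(G(e^a)+D)^Tm^a(\omega)\big|^2+\Theta(|e^a|^2,\mu_{m^a(\omega)})-\delta\\
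&\ge\TAP(e^a,\hat\Delta_{t_a};m^a)+\langle\iota_N\Gamma^a,D-\iota_N\hat\Delta_{t_a}\rangle-2\delta\\
&\ge f_N(W^a)+\langle\iota_N\Gamma^a,D-\iota_N\hat\Delta_{t_a}\rangle-4\delta .
\end{split}
\end{equation}
The first line is Proposition~\ref{prop:lower}. The second follows from convexity of the square and \eqref{eq:se}. The third follows from the choice of $m^a$ and Proposition~\ref{prop:upper}. By \eqref{eq:lip}, replacing $G(e^a)$ by $X_t$ and $\hat\Delta_{t_a}$ by $\hat\Delta_t$ costs at most $L\sqrt\delta$. This proves the claim.

By \eqref{eq:stab}, w.h.p. $\sup_{t\le t_*}\|\Delta^N_t-\iota_N\hat\Delta_t\|_F\le\eta(\delta)$. For $d\ge d_0$ we also have $\|\hat\Delta_t-\Delta_t^{[d]}\|_F\le\|\hat\Delta_t-\Delta_t\|_F\le\eta(\delta)$. This proves (a).

\paragraph{Observables.} Let $t\in[t_a,t_{a+1}]$. W.h.p. $\|W_t-W^a\|\le\eta(\delta)$. Proposition~\ref{prop:upper} and the second line of \eqref{eq:key} at $D=\iota_N\hat\Delta_{t_a}$ give $|f_N(W^a)-F(e^a,\hat\Delta_{t_a})|\le3\delta$. Letting $\delta\to0$ yields $f_N(W_t)\to F_t(\Delta_t)$. Next,
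\[
\Tr(C_NW_tW_t^T)=\Tr(C_NX_tX_t^T)+\langle C_N(2X_t+\Delta_t^N),\Delta_t^N\rangle .
\]
The first term has mean $v(t)K/N$ and variance $O(1/N)$. In the second, replace $C_N,X_t,\Delta_t^N$ by $\hat C_N,G(e^a),\iota_N\hat\Delta_{t_a}$, at cost $\eta(\delta)$, and apply Lemma~\ref{lem:labels}(ii). This proves (b).

For (c), take $\delta$ small and $d_0\ge d$, and apply Proposition~\ref{prop:upper} to $W^a$. By uniform continuity, w.h.p.
\[
\sum_\sigma\exp\Big(\frac12|W_t^T\sigma|^2-N\TAP(e(t),\Delta_t;m^\sigma)\Big)\le e^{\varepsilon N/3}.
\]
By (b), w.h.p. $Z_{W_t}\ge e^{N(F_t(\Delta_t)-\varepsilon/3)}$. So the configurations with $\TAP(e(t),\Delta_t;m^\sigma)<F_t(\Delta_t)-\varepsilon$ have total probability at most $e^{-\varepsilon N/3}$. \qed

\section{Training without sampling}\label{sec:algo}

In this section the dataset is arbitrary. We count operations on real numbers and Gaussian draws at unit cost.

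\subsection{Finite training time}

\begin{theorem}\label{thm:algo}
Fix $\alpha,\beta,T_2,t,\varepsilon>0$ and $v_0\ge0$. There is a randomized algorithm that reads $O(1)$ examples, performs $O(N^2)$ operations, and has the following property. For all large $N$ and every dataset, its output $\hat W$ can be coupled with the solution of \eqref{eq:sde} so that
\[
\PP\big(\|\hat W-W_t\|_F>\varepsilon\big)\le\varepsilon .
\]
\end{theorem}

The cost is linear in the number of weights. To judge the accuracy, note that $\|W_t\|_F$ is of order $\sqrt N$, and that an error $\varepsilon$ changes $\frac1N\log P_W(\sigma)$ by $O(\varepsilon)$ for all $\sigma$ at once.

\begin{proof}
Draw $k$ examples independently and uniformly from the dataset. Their correlation matrix $C_N'$ satisfies $\E\|C_N-C_N'\|_F^2\le1/k$. Sort the sites into $2^k$ consecutive groups according to their values in these examples. The law of the noise is invariant under this relabelling, which we undo at the end.

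Now make each example constant on the dyadic intervals of length $2^{-p}$, by copying its value at the first site of each interval. This alters at most $2^{k-p}N+2^k$ sites. The resulting correlation matrix $C_N''$ therefore satisfies $\|C_N'-C_N''\|_F^2\le8(2^{k-p}+2^k/N)$.

On the event \eqref{eq:osc}, the solution of \eqref{eq:flowN} for $C_N$ is an $\eta$-solution of the equation for $C_N''$, with $\eta=\beta(A+R)\|C_N-C_N''\|_F$. By \eqref{eq:stab} and Markov's inequality, we can fix $k$ and $p$ so that the two solutions are within $\varepsilon/2$ with probability at least $1-\varepsilon/2$, for all large $N$ and every dataset.

The modified examples are the values at $x_1,\dots,x_N$ of $k$ functions from $[0,1)$ to $\{-1,1\}$ that are constant on the dyadic intervals. There are finitely many such $k$-tuples, and each defines a sequence of datasets satisfying \eqref{eq:data}. Choose one $d$ for which Theorem~\ref{thm:flow}(a) holds for all of them with accuracy $\varepsilon/4$. For each tuple, store a rational approximation of the finite array $\Delta_t^{[d]}$ with error at most $\varepsilon/4$. This table depends neither on $N$ nor on the dataset.

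The algorithm draws $G_1,\dots,G_d$ and one more Gaussian matrix for $\sum_{l>d}e_l(t)G_l$. It runs the first $d$ stages of Sec.~\ref{sec:space}. It outputs $X_t$ plus the image under $\iota_N$ of the stored array.
\end{proof}

\subsection{The posterior distribution}

To reach the posterior we need a relaxation time that does not grow with $N$. Let $\Wass_2$ be the quadratic Wasserstein distance for the Frobenius norm.

\begin{proposition}\label{prop:relax}
Let $\alpha>1$, $\beta,T_2>0$ and $v_0=b$, and let $\mu_t$ be the law of $W_t$. There are $L,\gamma>0$ such that, for all large $N$, every dataset and all $t\ge1$,
\[
\KL(\mu_t\|\Pi)\le L(Ne^{-\gamma t}+e^{-\gamma N}),\qquad \Wass_2(\mu_t,\Pi)^2\le L(e^{-\gamma t}+e^{-\gamma N}).
\]
\end{proposition}

The proof, in App.~\ref{app:relax}, applies the transport method of Cordero-Erausquin \cite{CE} to the couplings $WW^T$, whose posterior law is log-concave. For other settings in which width helps Langevin sampling, see \cite{CNZ,TJB}.

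\begin{theorem}\label{thm:post}
Fix $\alpha>1$ and $\beta,T_2,\varepsilon>0$. There is a randomized algorithm with $O(N^2)$ operations whose output, for all large $N$ and every dataset, can be coupled with $W\sim\Pi$ so that $\PP(\|\hat W-W\|_F>\varepsilon)\le\varepsilon$.
\end{theorem}

\begin{proof}
Take $v_0=b$. By Proposition~\ref{prop:relax} there is a fixed $t$ with $\Wass_2(\mu_t,\Pi)^2\le(\varepsilon/2)^3$ for large $N$. Apply Theorem~\ref{thm:algo} with accuracy $\varepsilon/2$, glue the two couplings and use Markov's inequality.
\end{proof}

\section{Conclusions and further developments}\label{sec:outro}

Over bounded times, exact likelihood training of the binary-Gaussian RBM has a mean-field description at every learning temperature. The model's own correlations can be replaced, at each step, by a rank-one term built from one magnetization vector. Replica-symmetry breaking, wherever it occurs, changes the function $\Theta$ but not the form of the flow. In particular, slow sampling from a trained machine does not make its training intractable.

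The results have definite limits. The function $\Theta$ is defined as a limiting free energy, not in closed form. The number of cells $n_d$ grows as a tower of exponentials, so the algorithms establish tractability but are not practical as they stand. We do not know whether the relaxation time stays bounded for all datasets when $\alpha\le1$. Finally, the theorems concern exact gradients, whereas the experiments of \cite{FAACM} use persistent contrastive divergence. Equation \eqref{eq:flow} gives a reference against which the bias of that method could be measured.

\appendix

\section{Existence of the TAP correction}\label{app:theta}

We use the following part of \cite[Theorem 1.1]{BCHIM}. Let $\nu$ be a compactly supported probability measure on $\R^p$ and $\xi$ a polynomial on $\R^{p\times p}$ with $\xi(0)=0$. For each $k$, let $H_k$ be a centered Gaussian field on $\R^{p\times k}$ with covariance $k\xi(zz'^T/k)$. Then
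\begin{equation}\label{eq:input}
\frac1k\E\log\int\exp\Big(\sqrt{2t}H_k(z)-tk\xi(zz^T/k)\Big)d\nu^{\otimes k}(z)
\end{equation}
converges as $k\to\infty$, locally uniformly in $t\ge0$. (The support is the unit ball in \cite{BCHIM}; the general case follows by rescaling.)

\paragraph{A comparison inequality.} Let $G=G_1$. For a law $\nu$ of $(\tau,s)\in\R^N\times\R^K$, put
\[
\Phi_N(\nu)=\frac1N\E\log\int e^{\tau^TGs}d\nu .
\]
Call $\nu$ \emph{homogeneous} if it is the uniform measure on an orbit of a compact subgroup of $O(N)\times O(K)$. If $\nu$ and $\nu'$ are homogeneous and supported on $|\tau|,|s|\le A\sqrt N$, then
\begin{equation}\label{eq:compare}
|\Phi_N(\nu)-\Phi_N(\nu')|\le LA\,\Wass_2(\nu,\nu')/\sqrt N .
\end{equation}
Indeed, draw $z=(\tau,s)$ from the Gibbs measure $\lambda_G\propto e^{\tau^TGs}\nu$. Averaged over $G$, its law is invariant under the group, so it equals $\nu$. Draw $z'$ from $z$ with the kernel of an optimal coupling of $\nu$ and $\nu'$, and let $\lambda_G'$ be the law of $z'$ given $G$. Data processing gives $\KL(\lambda_G'\|\nu')\le\KL(\lambda_G\|\nu)$. The Gibbs variational principle then yields
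\[
N\Phi_N(\nu)-N\Phi_N(\nu')\le\E[\tau^TGs-\tau'^TGs']\le2A\sqrt N\,\E\big[\|G\|\,|z-z'|\big].
\]
The Cauchy--Schwarz inequality and symmetry give \eqref{eq:compare}.

\paragraph{Spherical hidden units.} Fix $r\ge0$ and a sequence of slices $\Sigma(\pi_N,m_N)$ with at most $n$ cells and $\mu_{m_N}\to\mu$. Let $\nu_N$ be the law of $(\sigma-m_N,s)$, with $\sigma$ uniform on the slice and $s$ independent and uniform on the sphere of radius $r\sqrt K$. This law is homogeneous.

Let $\bar\nu_m$ be the law of $(\sigma-m,s)$ for independent spins with means $m_i$ and independent $s\sim\mathcal N(0,r^2I)$. Flipping the excess spins in each cell and rescaling $s$ gives the first bound below. Coupling the spins site by site gives the second:
\begin{equation}\label{eq:couplings}
\Wass_2(\nu_N,\bar\nu_{m_N})^2\le4\sqrt{nN}+Lr^2,\qquad \Wass_2(\bar\nu_m,\bar\nu_{m'})^2\le2\sum_i|m_i-m_i'| .
\end{equation}
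After a permutation of the sites, the last sum equals $N\Wass_1(\mu_m,\mu_{m'})$.

Fix a large size $N_0$, with $K_0$ hidden units, and put $k=\min(\lfloor N/N_0\rfloor,\lfloor K/K_0\rfloor)$. Let $\nu_N'$ be $\nu_{N_0}^{\otimes k}$, padded with zero coordinates. It is also homogeneous. Apply \eqref{eq:couplings} to $\nu_N$ and to each block of $\nu_N'$. After a permutation of the sites, this gives
\[
\lim_{N_0\to\infty}\limsup_{N\to\infty}\Wass_2(\nu_N,\nu_N')/\sqrt N=0 .
\]
For fixed $N_0$, the sequence $\Phi_N(\nu_N')$ converges by \eqref{eq:input}. To see this, take $p=N_0+K_0$ and $2t=k/N$, and let $\xi$ be the product of the traces of the visible and hidden diagonal blocks. The subtracted term in \eqref{eq:input} is constant on the support, since $|\tau|$ and $|s|$ are.

By \eqref{eq:compare}, $\Phi_N(\nu_N)$ is therefore a Cauchy sequence. Any two sequences with the same $\alpha$ and $\mu$ can be compared with the same block models. So, for given $\alpha$, the limit is a function $\varphi(r,\mu)$ on finitely supported measures. By \eqref{eq:compare} and \eqref{eq:couplings},
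\[
|\varphi(r,\mu)-\varphi(r,\mu')|\le L(1+r)\Wass_1(\mu,\mu')^{1/2},
\]
so $\varphi$ extends continuously to all $\mu$.

\paragraph{Gaussian hidden units.} As a function of $r$, the random quantity $\frac1N\log\int e^{\tau^TGs}d\nu_N$ vanishes at zero and is $L\|G\|$-Lipschitz. By Gaussian concentration it converges to $\varphi(r,\mu)$ in probability, locally uniformly in $r$. For $X=\sqrt vG$ we have $e^{|X^T\tau|^2/2}=\E_se^{\tau^TGs}$ with $s\sim\mathcal N(0,vI)$. Laplace's method for $|s|$ and Stirling's formula show that $S(X;\pi_N,m_N)$ converges in probability to
\[
\Theta(v,\mu)=\int\mathsf h\,d\mu+\sup_{y>0}\Big\{\varphi(\sqrt{vy},\mu)-\frac\alpha2(y-1-\log y)\Big\}.
\]
Since $|\varphi(r,\mu)|\le Lr$, the supremum can be restricted to a compact set, locally uniformly in $v$. Hence $\Theta$ is continuous. The measures with at most $n$ atoms form a compact set, so the convergence is uniform over slices with at most $n$ cells.

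Finally, $S$ is $A$-Lipschitz in Frobenius norm on $\{\|X\|\le A\}$. For large $A$ this set has probability at least $1-e^{-N}$. Gaussian concentration for a Lipschitz extension of $S$ gives the exponential bound of Proposition~\ref{prop:theta}. \qed

\section{Details of the conditioning}\label{app:labels}

We use the standard Gaussian conditioning lemma \cite{Bolthausen,BM}. Suppose that we observe products $G_l^Tu$ and $G_lw$ one at a time, with each query vector determined by the past and by independent randomness. Let $P^{(l)}$ and $Q^{(l)}$ project onto the spans of the left and right queries made so far to $G_l$. Then, given the past, the blocks $(P^{(l)})^\perp G_l(Q^{(l)})^\perp$ are independent and have the law they would have for deterministic projections.

After stage $d$ we have $P^{(l)}=P_d$ and $Q^{(l)}=Q_d$ for all $l\le d$. This proves (iii).

In step 3, $w_{kj}$ is orthogonal to the earlier right queries to $G_l$. Given the past, $\sqrt NP_d^\perp G_lw_{kj}$ is thus a standard Gaussian vector in the range of $P_d^\perp$. So $g^N_{lkj}$ is standard Gaussian and independent of the past. The rest of (i) is the law of large numbers.

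The two exact identities in (ii) hold by construction. For the remaining one, let the triple $(l,k,j)$ be new at stage $d'\le d$. We claim that
\begin{equation}\label{eq:onsager}
\langle G_l^Tu_{j'},w_{kj}\rangle=\sqrt\alpha\,\delta_{lk}\delta_{jj'}+o(1)\qquad\text{for }j'\le n_{d'} .
\end{equation}
There are three cases, according to the order in which step 2 treats the pairs.
\begin{itemize}
\item If $(l,j')$ comes before $(k,j)$, the product vanishes by the definition of $w_{kj}$.
\item If the pairs coincide, the product is the norm of a $\mathcal N(0,I/N)$ vector in dimension $K-O(1)$. It tends to $\sqrt\alpha$.
\item If $(l,j')$ comes later, then $G_l^Tu_{j'}$ is computed when $w_{kj}$ is already known, but still orthogonal to all right queries made to $G_l$. The product has law $\mathcal N(0,1/N)$.
\end{itemize}
By \eqref{eq:onsager} and $|P_{d'}z_{lkj}|/\sqrt N=o(1)$, we get $G_lw_{kj}=g^N_{lkj}/\sqrt N+\sqrt\alpha\,\delta_{lk}u_j+o(1)$. By (i), $\langle u_{j'},G_lw_{kj}\rangle\to\langle\phi_{j'},\mathbf G_lh_{kj}\rangle$ for all $j'\le n_d$. These are the finitely many entries of $P_dG_lQ_d$. \qed

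\section{Details of the lower bound}\label{app:lower}

Fix a slice $\Sigma(\pi,m)$ with at most $n$ cells and put $\tau=\sigma-m$. All estimates below are uniform over such slices. Let $\langle\cdot\rangle_X$ be the Gibbs average on the slice with weights $e^{|X^T\tau|^2/2}$, and put $Y(X)=\frac1N\langle\tau\tau^T\rangle_X$. This matrix is positive semidefinite with trace at most one. For $\rho\in(0,1)$ and an independent copy $\tilde X$ of $X$, put
\[
X'=\rho X+\sqrt{1-\rho^2}\,\tilde X,\qquad \bar Y=\tilde\E\,Y(X'),
\]
where $\tilde\E$ averages over $\tilde X$ only.

\begin{lemma}\label{lem:chaos}
For every fixed $\rho<1$, $\E\|\bar Y\|_F^2\to0$.
\end{lemma}

\begin{proof}
The Hermite expansion gives
\[
\E\|\bar Y\|_F^2=\sum_{k\ge0}\rho^{2k}a_k,\qquad a_k=\frac{(v/N)^k}{k!}\big\|\E\nabla^kY(X)\big\|_F^2,\qquad \sum_ka_k=\E\|Y(X)\|_F^2\le1 .
\]
It suffices to show that each $a_k$ tends to zero. Restore the hidden units, so that $(\tau,s)$ has weight $e^{\tau^TXs-|s|^2/2}$. Then $\nabla^kY$ is a linear combination, with coefficients depending only on $k$, of replica averages
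\[
\Big\langle\frac{\tau^1(\tau^1)^T}N\otimes\bigotimes_{j=1}^k\tau^{i_j}(s^{i_j})^T\Big\rangle_X,\qquad i_j\le k+1 .
\]
Let primes denote replicas of a second system with independent disorder. The squared norm of the expectation of such a term equals
\begin{equation}\label{eq:two}
\E\Big\langle\frac{(\tau^1\cdot\tau'^1)^2}{N^2}\prod_{j=1}^k(\tau^{i_j}\cdot\tau'^{i_j})(s^{i_j}\cdot s'^{i_j})\Big\rangle .
\end{equation}
After averaging over the disorder, a single replica $\sigma$ is uniform on the slice and independent of the primed system. Since $\tau'$ sums to zero on each cell, $\tau\cdot\tau'=2\sum_{i:\sigma_i=1}\tau_i'$. Given $\tau'$, this is a sum over cells of independent centered samples without replacement from numbers in $[-2,2]$. Hoeffding's inequality gives $\|\tau\cdot\tau'\|_{L^p}\le L_p\sqrt N$.

Similarly, the averaged law of $s$ is rotation invariant. Given $X$ and $\tau$, it is Gaussian with mean $X^T\tau$ and identity covariance, so $|s|$ has $L^p$ norm $O(\sqrt N)$. Hence $\|s\cdot s'\|_{L^p}\le L_p\sqrt N$. By H\"older's inequality, \eqref{eq:two} is $O(N^{k-1})$, and $a_k=O(1/N)$.
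\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We first treat one slice, with a larger radius $R'=R+u$. Let $W=X+D$ with $\|D\|_F\le R'$. Use $\langle\cdot\rangle_{X'}$ as a trial measure in the Gibbs variational principle for $f_N(W)$. Its entropy is $NS(X';\pi,m)-\frac12\langle|X'^T\tau|^2\rangle_{X'}$. Expanding $|W^T(m+\tau)|^2$ gives
\[
f_N(W)\ge\frac{|W^Tm|^2}{2N}+S(X';\pi,m)+\frac1Nm^TWW^T\langle\tau\rangle_{X'}+\frac12\Tr\big[Y(X')(WW^T-X'X'^T)\big].
\]
Average over $\tilde X$, keeping $X$ and $D$ fixed. We have $|\tilde\E\langle\tau\rangle_{X'}|^2\le N\|\bar Y\|_F$ and $\|WW^T-XX^T\|_F\le2R'(\|X\|+R')$. So $f_N(W)\ge\frac1{2N}|W^Tm|^2+\Theta(v,\mu_m)-\mathcal E(X)$, where
\[
\mathcal E(X)=\tilde\E|S(X';\pi,m)-\Theta(v,\mu_m)|+2(\|X\|+R')^2\|\bar Y\|_F^{1/2}+\frac12\tilde\E\|XX^T-X'X'^T\| .
\]
This error does not depend on $D$. The expectation of its first term tends to zero by Proposition~\ref{prop:theta} and the bound $0\le S\le\log2+\|X'\|^2/2$. That of the second tends to zero by Lemma~\ref{lem:chaos}. That of the third is at most $L\sqrt{1-\rho}$.

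Choose $\rho$ close to one. For large $N$, the set of $X$ for which \eqref{eq:lower} holds with this $m$, with error $\varepsilon/2$ and for all $\|D\|_F\le R+u$, has probability at least $1/2$. If $X$ is within Frobenius distance $u$ of this set, the same inequality holds for all $\|D\|_F\le R$. By the Gaussian isoperimetric inequality, this fails with probability at most $e^{-Nu^2/(2v)}$, or zero if $v=0$. There are at most $n^N(N+1)^n$ slices with at most $n$ cells. For $u$ large, a union bound covers all of them.

Finally, let $m\in[-1,1]^N$ be arbitrary. Group the sites according to which of $n$ equal subintervals of $[-1,1]$ contains $m_i$. This partition has a slice whose center $m'$ satisfies $|m-m'|^2\le8N/n^2+8n$. W.h.p. $\|X\|\le L$, and $\Theta(v,\cdot)$ is uniformly continuous. For $n$ large, replacing $m'$ by $m$ therefore costs at most $\varepsilon/2$.
\end{proof}

\section{Relaxation towards the posterior}\label{app:relax}

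Here $\alpha>1$ and $v_0=b$. Put $\kappa=(K-N-1)/2$, which is of order $N$. All constants are independent of the dataset and of $t$.

\paragraph{Confinement.} The entropy of $P_W$ is at most $N\log2$, so $f_N(W)\le\log2+\frac12\Tr(C_WWW^T)$. Since $\cL_N\ge0$, this gives $\langle(C_N-C_W)W,W\rangle\le2\log2$. Also $|\langle(C_N-C_W)W,X\rangle|\le2\|W\|\|X\|$. Using $\Delta^N_t=W_t-X_t$ in \eqref{eq:flowN}, we obtain
\[
\frac d{dt}\|\Delta^N_t\|_F^2\le-\|\Delta^N_t\|_F^2+L(1+\|X_t\|^2).
\]
Thus $\|W_t\|^2$ is at most $L$ times an average of $1+\|X_s\|^2$ over $s\le t$, with deterministic weights. For small $\gamma$ we have $\E e^{\gamma N\|X_s\|^2}\le e^{LN}$. By Jensen's inequality the same bound holds for $W_t$, with a smaller $\gamma$.

It also holds under $\Pi$. Indeed, $0\le\cL_N\le\log2+\|W\|^2/2$ and Jensen's inequality give $d\Pi/d\mu_0\le e^{LN}$. So the moments of $\|W\|$ are bounded under all these laws, and there is a constant $R$ with
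\begin{equation}\label{eq:tail}
\mu_t(\|W\|>R-1)\le e^{-N},\qquad \Pi(\|W\|>R-1)\le e^{-N}.
\end{equation}

\paragraph{A logarithmic Sobolev inequality.} Let $\Pi_R$ be $\Pi$ conditioned on $\|W\|\le R$. For $\nu=\varrho\Pi$, let $\mathcal I(\nu)=\int\|\nabla\log\varrho\|_F^2\,d\nu$.

\begin{lemma}\label{lem:lsi}
Let $\kappa\ge1$. Let $\nu=\varrho\Pi$ be a probability measure, where $\varrho$ is Lipschitz, vanishes for $\|W\|\ge R$, and is invariant under $W\mapsto WO$ for $O\in O(K)$. Then
\[
\KL(\nu\|\Pi_R)\le\frac{R^2}{4\kappa}\mathcal I(\nu),\qquad \Wass_2(\nu,\Pi_R)^2\le\frac{R^4}{\kappa^2}\mathcal I(\nu).
\]
\end{lemma}

\begin{proof}
The loss and the weight penalty are convex functions of $J=WW^T$. By the Wishart change of variables, the density of $J$ under $\Pi$ is $e^{-V}$, where $V+\kappa\log\det$ is convex. For positive definite $J,J'$, put $E=J^{-1/2}J'J^{-1/2}$. Then
\begin{equation}\label{eq:breg}
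V(J')-V(J)-\langle\nabla V(J),J'-J\rangle\ge\kappa\mathcal B,\qquad \mathcal B:=\Tr(E-I-\log E)\ge\|E^{1/2}-I\|_F^2 .
\end{equation}

Let $p$ and $q$ be the densities of $J$ under $\nu$ and $\Pi_R$. Both are bounded with compact support. Moreover $p$, extended by zero, is Lipschitz: the gradient of $\varrho$ in $J$ is $O(\lambda_{\min}(J)^{-1/2})$, and this is absorbed by the factor $(\det J)^\kappa$. Let $J\sim p$, and let $J'\sim q$ be its image under the Brenier map. For such densities, the above-tangent inequality for the entropy \cite{CE} states that
\[
\int p\log p-\int q\log q\le\E\langle\nabla\log p(J),J-J'\rangle .
\]
Put $U=\nabla_J\log\varrho$, so that $\nabla\log p=U-\nabla V$ and $\mathcal I(\nu)=4\E\|UJ^{1/2}\|_F^2$. Adding $\E[V(J)-V(J')]$ to both sides and using \eqref{eq:breg} gives
\[
\KL(\nu\|\Pi_R)+\kappa\E\mathcal B\le\E\langle U,J-J'\rangle\le\E\big[\|UJ^{1/2}\|_F\,\|(E-I)J^{1/2}\|_F\big].
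\]
Since $J^{1/2}(I+E)J^{1/2}=J+J'\preceq2R^2I$, we have $J\preceq2R^2(I+E)^{-1}$. The scalar inequality $(y-1)^2/(y+1)\le2(\sqrt y-1)^2$ then gives $\|(E-I)J^{1/2}\|_F^2\le4R^2\mathcal B$. Hence
\[
\KL(\nu\|\Pi_R)+\kappa\E\mathcal B\le R\sqrt{\mathcal I(\nu)\,\E\mathcal B}.
\]
This yields the first claim, and also $\E\mathcal B\le R^2\mathcal I(\nu)/\kappa^2$.

For $W\sim\nu$ put $W'=J^{1/2}E^{1/2}J^{-1/2}W$. Then $W'W'^T=J'$ and the law of $W'$ is $O(K)$-invariant, so $W'\sim\Pi_R$. The rows of $J^{-1/2}W$ are orthonormal, so $\|W-W'\|_F^2=\|J^{1/2}(E^{1/2}-I)\|_F^2\le R^2\mathcal B$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relax}]
The density $\varrho_t=d\mu_t/d\Pi$ is smooth and $O(K)$-invariant. The potential of $\Pi$ is smooth and semiconvex, so $H(t)=\KL(\mu_t\|\Pi)$ satisfies the dissipation identity $H'(t)=-\frac bN\mathcal I(\mu_t)$ \cite[Ch.~11]{AGS}. Since $\log\varrho_0\le N\cL_N/T_2$, we have $H(0)\le LN$. Since $y(\log_+y)^2$ is convex,
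\begin{equation}\label{eq:logmoment}
\int(\log_+\varrho_t)^2d\mu_t\le\int(\log_+\varrho_0)^2d\mu_0\le LN^2 .
\end{equation}

Let $\chi=\min(1,(R-\|W\|)_+)$, and let $\nu_t=\chi^2\mu_t/z_t$ with $z_t$ the normalization. By \eqref{eq:tail}, $z_t\ge1-e^{-N}$ and $\mathcal I(\nu_t)\le4\mathcal I(\mu_t)+16e^{-N}$. We decompose
\[
H(t)=z_t\KL(\nu_t\|\Pi_R)+z_t\log\frac{z_t}{\Pi(\|W\|\le R)}-\int\chi^2\log\chi^2\,d\mu_t+\int(1-\chi^2)\log\varrho_t\,d\mu_t .
\]
By \eqref{eq:tail}, \eqref{eq:logmoment} and the Cauchy--Schwarz inequality, each of the last three terms is at most $Le^{-N/3}$. Lemma~\ref{lem:lsi} gives
\[
H(t)\le\frac LN\mathcal I(\mu_t)+Le^{-N/3}=-\frac LbH'(t)+Le^{-N/3}.
\]
Integrating this inequality proves the entropy bound.

By \eqref{eq:tail} and the moment bounds, $\Wass_2(\mu_s,\nu_s)$ and $\Wass_2(\Pi,\Pi_R)$ are exponentially small. Lemma~\ref{lem:lsi} therefore gives $\Wass_2(\mu_s,\Pi)^2\le L\mathcal I(\mu_s)/N^2+Le^{-\gamma N}$. By the dissipation identity, some $s\in[t-1,t]$ has $\mathcal I(\mu_s)\le NH(t-1)/b$. Since $f_N$ is convex and $\|C_N\|\le1$, two solutions of \eqref{eq:sde} with the same noise separate at exponential rate at most $\beta$. So $\Wass_2(\mu_t,\Pi)\le e^\beta\Wass_2(\mu_s,\Pi)$, and the second bound follows from the first.
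\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AHS} D.~H. Ackley, G.~E. Hinton and T.~J. Sejnowski. A learning algorithm for Boltzmann machines. \emph{Cognitive Science} 9 (1985).
\bibitem{LS} P.~M. Long and R.~A. Servedio. Restricted Boltzmann machines are hard to approximately evaluate or simulate. \emph{ICML} (2010).
\bibitem{Hinton} G.~E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Computation} 14 (2002).
\bibitem{Tieleman} T. Tieleman. Training restricted Boltzmann machines using approximations to the likelihood gradient. \emph{ICML} (2008).
\bibitem{TAP} D.~J. Thouless, P.~W. Anderson and R.~G. Palmer. Solution of `Solvable model of a spin glass'. \emph{Philosophical Magazine} 35 (1977).
\bibitem{GTK} M. Gabri\'e, E.~W. Tramel and F. Krzakala. Training restricted Boltzmann machines via the Thouless--Anderson--Palmer free energy. \emph{NeurIPS} (2015).
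\bibitem{DFF} A. Decelle, G. Fissore and C. Furtlehner. Thermodynamics of restricted Boltzmann machines and related learning dynamics. \emph{J. Stat. Phys.} 172 (2018).
\bibitem{BBDS} D. Bachtis, G. Biroli, A. Decelle and B. Seoane. Cascade of phase transitions in the training of energy-based models. \emph{NeurIPS} (2024).
\bibitem{TCMF} T. Tulinski, S. Cocco, R. Monasson and J. Fernandez-de-Cossio-Diaz. Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models. arXiv:2605.09031.
\bibitem{XKZ} Y. Xu, F. Krzakala and L. Zdeborov\'a. Learning with restricted Boltzmann machines: asymptotics of AMP and GD in high dimensions. arXiv:2505.18046.
\bibitem{FAACM} A. Fachechi, E. Agliari, M. Aquaro, A. Coolen and M. Mulder. Fundamental operating regimes, hyper-parameter fine-tuning and glassiness: towards an interpretable replica-theory for trained restricted Boltzmann machines. arXiv:2406.09924.
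\bibitem{Subag} E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.
\bibitem{CPS} W.-K. Chen, D. Panchenko and E. Subag. The generalized TAP free energy. arXiv:1812.05066.
\bibitem{Sellke} M. Sellke. Optimizing mean field spin glasses with external field. arXiv:2105.03506.
\bibitem{Belius} D. Belius. High temperature TAP upper bound for the free energy of mean field spin glasses. arXiv:2204.00681.
\bibitem{Chatterjee} S. Chatterjee. Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.
\bibitem{Bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Commun. Math. Phys.} 325 (2014).
\bibitem{BM} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory} 57 (2011).
\bibitem{Yang} G. Yang. Tensor programs III: neural matrix laws. arXiv:2009.10685.
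\bibitem{BCHIM} J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat. Free energy of non-convex vector spin glasses. arXiv:2610.18744, version of December 2026.
\bibitem{Hopfield} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat. Free energy of the Hopfield model. arXiv:2611.03306.
\bibitem{JKR} V. Jain, F. Koehler and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. \emph{STOC} (2019).
\bibitem{Brezis} H. Brezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland (1973).
\bibitem{CE} D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. \emph{Arch. Ration. Mech. Anal.} 161 (2002).
\bibitem{CNZ} S. Chewi, A. Nitanda and M.~S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.
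\bibitem{TJB} N. Tiwary, M. Jhajharia and A. Banerjee. Width improves posterior sampling in Bayesian neural networks. arXiv:2611.38578.
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser (2008).
\end{thebibliography}

\end{document}
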